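\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[unicode]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{Pr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{MI}}

\title{Linear or Exponential: A Dichotomy for Local\\ Stochastic Submodular Maximization with Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each element of a ground set is active independently with a known probability $p$, and only a query reveals its state.
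We ask when few queries suffice to find an active solution that is almost as good as the best one.
We answer this question for \emph{local} problems.
They are assembled from a language of terms, each a packing constraint with a monotone submodular reward, and a chosen element takes part in a bounded number of terms.

Every language with bounded integer rewards shows one of two behaviors, decided by a combinatorial pattern called a \emph{ladder}.
If its ladders have bounded length, then for every fixed $\epsilon>0$, a single round of $O(n/p)$ queries gives a $(1-\epsilon)$-approximation in expectation, where $n$ is the maximum size of a solution.
Otherwise, for some $\epsilon>0$, there are instances that need $2^{\Omega(n)}$ queries even with unlimited adaptivity.
For terms of bounded rank, the positive result extends to arbitrary weights, and the query set is a union of $O(1/p)$ feasible sets.
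The results concern the number of queries, not the running time.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and Motivation}

In \emph{stochastic combinatorial optimization with queries}, we know a finite set $E$, a hereditary family $\mathcal{D}\subseteq 2^E$, a monotone objective $f$, and a probability $p\in(0,1)$.
A hidden set $A$ of \emph{active} elements contains each element independently with probability $p$.
A query tells whether one element is active.
Write $\opt(U)=\max\{f(X): X\in\mathcal{D},\ X\subseteq U\}$.
A strategy that queries a set $Q$ has \emph{approximation factor} $c$ if
\[
  \E[\opt(Q\cap A)]\ge c\,\E[\opt(A)].
\]
It is \emph{non-adaptive} if $Q$ is fixed before any answer is seen.

Blum et al.~\cite{blum} introduced this model for matchings, and that case is now well understood.
After a long sequence of results~\cite{bfhr,bdh,bd,abgr}, it is known that $O_\epsilon(1/p)$ non-adaptive queries per vertex give the factor $1-\epsilon$, both without weights~\cite{behnezhad} and with weights~\cite{dgy}.
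The general frameworks give much less.
For $k$-set packing, Blum et al.\ obtained $(2-\epsilon)/k$ with adaptive queries.
The bounds derived from linear programming duality~\cite{my-pip} and from contention resolution~\cite{dkp} are also of order $1/k$ when each element takes part in $k$ constraints.

Maehara and Yamaguchi~\cite{my-pip,my} asked for the structure that makes a problem easy in this model.
In~\cite{my} they showed that a \emph{uniform exchange map} on $\mathcal{D}$ yields a strategy with a constant number of rounds for every monotone submodular objective.
For a $k$-exchange system its factor is $(1-\epsilon)/k$, given exact optimization.
This is a sufficient condition for a constant factor.
It does not tell whether the loss belongs to the problem or to the method.
We therefore study the following form of their question.

\begin{problem}\label{prob:main}
Exactly which constraints and objectives allow the factor $1-\epsilon$ with few queries, and how much adaptivity do they require?
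\end{problem}

\subsection{Our Contribution}

We solve Problem~\ref{prob:main} for local problems with bounded integer rewards.
The answer has the form of a dichotomy for constraint satisfaction: we fix the building blocks and consider all problems that can be assembled from them.

\subsubsection{Local Problems}

Take a function $\tilde\varphi\colon\mathbb{Z}_{\ge0}^T\to\mathbb{R}_{\ge0}$, with $T$ finite, that is monotone, vanishes at $0$, and has diminishing returns.
The last condition means that $\tilde\varphi(x+z)-\tilde\varphi(x)$ is nonincreasing in $x$ for every $z\ge 0$.
Change its value to $-\infty$ outside a nonempty down-closed set, called the \emph{domain}.
We call the resulting function $\varphi$ a \emph{term}.
Its \emph{rank} is the supremum of $\|x\|_1$ over the domain, and may be infinite.
Its \emph{constraint part} is the term that has the same domain and is zero there.
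A \emph{slot} of value $c$ is the one-dimensional term with domain $\{0,1\}$ and $\varphi(1)=c$.

An \emph{instance} consists of a ground set $E$, a finite set of \emph{sites} $v$, each carrying a term $\varphi_v$, and a finite set of \emph{items}.
An item $y$ is one way of using an element $e(y)\in E$.
It has a nonnegative integer vector $y_v$, its \emph{column}, at every site, and it \emph{touches} $v$ if $y_v\ne0$.
The instance has \emph{width} $k$ if every item touches at most $k$ sites.
A set $X$ of items puts the \emph{load} $X_v=\sum_{y\in X}y_v$ on $v$.
It is a \emph{packing} if its items use distinct elements and
\[
  \val(X)=\sum_v\varphi_v(X_v)
\]
is finite.
We write $\opt(U)$ for the best value of a packing whose elements lie in $U$, and $n$ for the largest size of a packing.

An instance is \emph{plain} if every element has exactly one item.
It is then a monotone submodular maximization problem over a hereditary family, as in~\cite{my}.
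Our lower bounds use only plain instances.
Allowing several items per element strengthens the upper bounds, because it lets us express global constraints such as $|X|\le b$ (Section~\ref{sec:examples}).

\subsubsection{An Obstruction: Ladders}

Suppose that each vertex of an expander chooses one of $N$ labels, and that adjacent vertices should agree.
If $N$ is exponentially large, some label is active at every vertex, but no strategy can find it quickly.
Thus, terms that can express equality over large alphabets make the problem hard.
Two inequalities express an equality, so an order-like pattern is already enough.

A \emph{$\delta$-ladder} of length $t$ in $\varphi$ is a sequence of pairs of nonnegative integer vectors $(P_1,S_1),\dots,(P_t,S_t)$ such that every $P_i+S_i$ lies in the domain and
\begin{equation}\label{eq:ladder}
  \varphi(P_j+S_i)<\varphi(P_i+S_i)-\delta\max_l\varphi(P_l+S_l)\qquad\text{for all } j<i.
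\end{equation}
In words, no earlier $P_j$ can take the place of $P_i$ next to $S_i$.
A \emph{ladder} is a $0$-ladder.
It is \emph{hard} if the left-hand side of \eqref{eq:ladder} is always $-\infty$.

\subsubsection{The Dichotomy}

Our main theorem says that ladders are the only obstruction.
A \emph{language} $\Gamma$ is any set of terms, usually an infinite one.
In a \emph{$\Gamma$-instance}, every term is a member of $\Gamma$, the constraint part of a member, or a slot of value $0$ or $1$.
The columns are unrestricted.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\Gamma$ be a language whose finite values lie in $\{0,1,\dots,h\}$ for some $h\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose that the ladders in $\Gamma$ have bounded length.
Then, for every $k$ and $\epsilon>0$, there is $C=C(\Gamma,k,\epsilon)$ such that, for every $p$, every $\Gamma$-instance of width $k$ has a non-adaptive strategy with factor $1-\epsilon$ and at most $Cn/p$ queries.
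\item Suppose that they do not.
Then, for every $p$, there are $\epsilon,c>0$ and plain $\Gamma$-instances of width $7$, with arbitrarily large $n$, on which no adaptive randomized strategy with at most $e^{cn}$ queries has factor $1-\epsilon$.
\end{enumerate}
\end{theorem}

In particular, adaptivity never decides whether such a language is easy.
If subexponentially many adaptive queries give near-optimal solutions at every fixed width, then linearly many queries in one round do so as well.
The order $n/p$ cannot be improved, as $n$ separate slots with many candidates each show.

For bounded rank, the positive side allows arbitrary weights and real values.
It also needs to exclude only the ladders that are formed by single items.

\begin{theorem}[Weighted Case]\label{thm:weighted}
For all $k,s,\kappa\ge1$ and $\epsilon>0$ there is $C$ with the following property.
Consider an instance of width $k$ whose terms have rank at most $s$.
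Suppose that, for every site $v$ and $\delta\in(0,1]$, every $\delta$-ladder in $\varphi_v$ whose $P_i$ are nonzero columns of items has length at most $\kappa\delta^{-\kappa}$.
Then, for every $p$, there are at most $C/p$ packings such that querying all their elements gives the factor $1-\epsilon$.
\end{theorem}

The negative side also holds for real values, and it is stronger when the ladders come from the constraints.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $\Gamma$ be any language.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\Gamma$ has arbitrarily long $\delta$-ladders for some $\delta>0$, then the conclusion of Theorem~\ref{thm:dichotomy}(ii) holds.
\item If $\Gamma$ has arbitrarily long hard ladders, then for every $k\ge9$ and $p\le1/(2k)$ there are $c>0$ and plain $\Gamma$-instances of width $k$, with objective $|X|$ and arbitrarily large $n$, on which no adaptive randomized strategy with at most $e^{cn}$ queries has factor $17/k$.
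\end{enumerate}
\end{theorem}

A plain instance of width $k$ and rank $s$ is a $ks$-exchange system: an incoming element displaces those with which it shares a site.
Hence the strategy of~\cite{my} gives it the factor $(1-\epsilon)/(ks)$.
For a language of pure constraints of bounded rank, with linear objectives, the picture is therefore complete.
Either that guarantee is optimal up to a factor $O(s)$ for small $p$, or it can be raised all the way to $1-\epsilon$.
Table~\ref{tab:examples} lists examples on both sides.

\begin{table}[tb]
\centering\small
\begin{tabular}{lcc}
\toprule
Building block & Ladder length & Best factor \\ \midrule
Set packing, partition matroids, coverage by sets of bounded size & $\le 2$ & $1-\epsilon$\\
Any matroid of rank $s$ or its weighted rank function, unit columns & $\le s$ & $1-\epsilon$\\
Concave function of a weighted sum of at most $s$ elements & $\le 1+1/\delta$ & $1-\epsilon$\\
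Representable matroid of rank $s$, arbitrary columns & $\le 2^s$ & $1-\epsilon$\\ \midrule
Arbitrary submodular reward of rank $2$ & unbounded & $1-\Omega(1)$\\
Arbitrary matroid of rank $4$, columns of size $2$ & unbounded & $\Theta(1/k)$\\
Knapsack row with coefficients in $(1/3,2/3)$ & unbounded & $\Theta(1/k)$\\
\bottomrule
\end{tabular}
\caption{Worst-case factors with linearly many queries. The entries $\Theta(1/k)$ are for fixed $p\le1/(2k)$.}
\label{tab:examples}
\end{table}

Our strategies use the value of $p$, and we do not claim that they can be computed in polynomial time.
The constants $C$ are large.

\subsubsection{Idea of the Upper Bounds}

We want to replace the rarely used elements of an optimal solution by elements from a small random sample.
Replacing them one at a time fails already for matchings, because the substitute must fit exactly the sites that were vacated.
Naming those sites costs about $k\log n$ bits per element, which leads to a sample of polynomial size.

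We instead replace a random block of $a$ items at once, by the corresponding block of another random solution.
A short dialogue makes the two blocks interchangeable.
In each round we draw a solution consistent with what has been said, and we name the sites at which our block does not fit it.
A site that is named often yields a long ladder.
Hence the dialogue takes few rounds, and it costs only $O(\log(n/a))$ bits per item for a fixed accuracy.

The block must also look like a sequence of independent draws, which we arrange by conditioning on a few elements of the optimum.
This reveals information about $A$ that a strategy does not have.
The amount is small, however, and concentration shows that it is worth almost nothing.
One such step shrinks a candidate set of relative size $D$ to relative size $D^{3/4}$, and the losses of successive steps are summable.

\subsection{Other Related Work}

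Dughmi, Kalayci, and Patel~\cite{dkp} studied non-adaptive strategies for general packing problems.
They obtained $1-\epsilon$ for a linear objective over one matroid and $(1-\epsilon)/(k+\frac1{k+1})$ for $k$ matroids.
They also proved that general coverage objectives do not allow a factor above $1-1/e$.
Our lower bounds are in the spirit of their impossibility results, but they work inside any language with long ladders, at bounded width, and against adaptive strategies.

Excluding hard ladders is the chain condition known as equationality in model theory~\cite{ps}.
It appears in algorithms as a bounded semi-ladder index~\cite{fpst}.
It also underlies representative sets~\cite{lovasz,frankl}, and the kernels of Huang et al.~\cite{hkkt} use related one-element replacements for matroid intersection.

Several of our tools are borrowed.
The split into frequently and rarely used elements is from~\cite{bfhr}, and thresholds relative to the activation probability are used in~\cite{dgy}.
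Conditioning on a few coordinates to remove correlation is the pinning method~\cite{montanari,rt}.
Resampling from a posterior distribution is used in a proof of the spread lemma~\cite{mnsz}, and rejection sampling at a cost measured by relative entropy is standard in communication complexity~\cite{hjmr}.
Concentration of the optimum is also a key tool for stochastic vertex cover~\cite{cover}.
We separate weight scales as in~\cite{gp}, and our use of line graphs follows the examples on graph fragmentation in~\cite{hpt}.

\section{Preliminaries}

Items that are not packings by themselves can be deleted.
The \emph{weight} of an item is $w(y)=\val(\{y\})$, and $w(X)=\sum_{y\in X}w(y)$.
On the subsets of a packing $X$, the function $\val$ is monotone and submodular.
So deleting $y$ loses at most $w(y)$, and
\begin{equation}\label{eq:marginals}
  \sum_{y\in X}\bigl(\val(X)-\val(X\setminus\{y\})\bigr)\le\val(X).
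\end{equation}
If all terms have rank at most $s$, then at most $s$ items of $X$ touch each site, and monotonicity gives
\begin{equation}\label{eq:weights}
  w(X)\le s\cdot\val(X).
\end{equation}

For the upper bounds we give every element a \emph{private slot} of value $0$, touched by all its items.
This raises the width by one and does not change the packings.
For packings $I$ and $Y$, define their \emph{overlap} at $v$ by
\[
  \lambda_v(I,Y)=\varphi_v(I_v)+\varphi_v(Y_v)-\varphi_v(I_v+Y_v)\in[0,\infty].
\]
It is zero unless both $I$ and $Y$ touch $v$, and it does not increase when items are deleted from $I$.
If all overlaps are finite, then $I$ and $Y$ are disjoint, their union is a packing, and
\begin{equation}\label{eq:overlap}
  \val(I\cup Y)=\val(I)+\val(Y)-\sum_v\lambda_v(I,Y).
\end{equation}

Logarithms are natural.
We write $\KL$ for relative entropy, $\MI$ for mutual information, and $\mathcal{L}(\cdot)$ for the law of a random variable.

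\begin{lemma}[Concentration]\label{lem:concentration}
Suppose that all weights are at most $1$.
Let $U\subseteq E$ contain its elements independently, and put $M=\E[\opt(U)]$.
Then $\E[\opt(U)^2]\le M^2+M$.
Moreover, for every random set $U'$ and every $\theta\in(0,1]$,
\[
  \E[\opt(U')]\le(1+\theta)M+\KL\bigl(\mathcal{L}(U')\,\|\,\mathcal{L}(U)\bigr)/\theta .
\]
\end{lemma}
\begin{proof}
The differences $\opt(U)-\opt(U\setminus\{e\})$ lie in $[0,1]$, and by \eqref{eq:marginals} their sum is at most $\opt(U)$.
A function of independent variables with these two properties is called self-bounding.
Its variance is at most $M$, and $\log\E[e^{\theta(\opt(U)-M)}]\le(e^\theta-1-\theta)M\le\theta^2M$; see~\cite[Corollary~3.7 and Theorem~6.12]{blm}.
Now apply the variational inequality $\E_\nu[g]\le\log\E_\mu[e^g]+\KL(\nu\|\mu)$ to $g=\theta(\opt-M)$.
\end{proof}

\begin{lemma}[Sampling from a List]\label{lem:list}
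Let $\mu,\nu$ be distributions on a finite set, and let $\Lambda>1$.
A sample $\xi\sim\nu$ can be coupled with a list of $\mathrm{Poisson}(\Lambda^2)$ independent samples from $\mu$ so that $\xi$ is missing from the list with probability at most
\[
  \frac{\KL(\nu\|\mu)+1}{\log\Lambda}+e^{-\Lambda}.
\]
\end{lemma}
\begin{proof}
Let $\nu_0=\min\{\nu,\Lambda\mu\}$ and let $\beta$ be its total mass.
Accept each entry $\omega$ of the list with probability $\nu_0(\omega)/(\Lambda\mu(\omega))$.
Some entry is accepted with probability $1-e^{-\Lambda\beta}\ge(1-e^{-\Lambda})\beta$, and the first such entry has law $\nu_0/\beta$.
By keeping it with a suitable probability, we output an entry with the sub-probability law $(1-e^{-\Lambda})\nu_0\le\nu$.
Otherwise we draw $\xi$ from the remainder of $\nu$.
The latter case has probability at most $1-\beta+e^{-\Lambda}$.
Finally, $\E_\nu[\max\{0,\log(\mu/\nu)\}]\le1$, so Markov's inequality gives
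$1-\beta\le\nu(\{\nu>\Lambda\mu\})\le(\KL(\nu\|\mu)+1)/\log\Lambda$.
\end{proof}

\section{Proof of the Upper Bounds}

Both upper bounds follow from one main lemma about instances with comparable weights.
We first restate the ladder condition in terms of overlaps.
A \emph{$\theta$-chain} at a site $v$ is a sequence $(I_1,Y_1),\dots,(I_t,Y_t)$, each pair a partition of a packing into two parts, such that
\[
  \lambda_v(I_j,Y_i)>\lambda_v(I_i,Y_i)+\theta\qquad\text{for all }j<i.
\]
An instance is \emph{$(k,B,\kappa)$-regular} if it has width $k$, has private slots, and satisfies the following.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item Every element has an item, and all weights lie in $[1/B,1]$.
\item Every $U\subseteq E$ has an optimal packing with at most $B\cdot\opt(U)$ items.
\item Either (a) for every $\theta\in(0,1]$, every $\theta$-chain has length at most $\kappa\theta^{-\kappa}$; or (b) all terms have rank at most $B$, and this bound holds for the chains in which each $I_i$ has at most one item touching the site.
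\end{enumerate}
For $q\in[0,p]^E$, let $A_q$ contain each $e$ independently with probability $q_e$.
Put $F(q)=\E[\opt(A_q)]$, $|q|=\sum_eq_e$, and $W=\E[\opt(A)]$.
Note that $F(q)\le W$.

\begin{lemma}[Main Lemma]\label{lem:main}
For all $k,B,\kappa\ge1$ and $\epsilon>0$ there is $C$ such that, for every $(k,B,\kappa)$-regular instance and every $p$, some $q\in[0,p]^E$ satisfies $|q|\le CW$ and $F(q)\ge(1-\epsilon)W$.
\end{lemma}

Such a vector is a strategy.
If we query each $e$ independently with probability $q_e/p$, then $Q\cap A$ has the law of $A_q$.

\subsection{Replacing a Block}

The next lemma is the only step that uses chains.
All its random variables take finitely many values.

\begin{lemma}\label{lem:replace}
Let $J$ be a random variable that determines a set $I=I(J)$ of at most $a$ items.
Let $Y$ be a random set of at most $r$ items, where $r\ge a$, such that $I\cap Y=\emptyset$ and $I\cup Y$ is a packing.
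Suppose that every $\theta$-chain made of possible values of $(I,Y)$ has length at most $t$.
Then, using fresh randomness, we can define $Z$, $J'$, and $I''\subseteq I(J')$ such that:
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item $\MI(J;Z)\le\lceil kt/\theta\rceil\, ka\log(er/a)$;
\item given $Z$, the variable $J'$ has law $\mathcal{L}(J\mid Z)$ and is independent of all previously defined variables;
\item $I''$ is disjoint from $Y$, their union is a packing, and $\E[\val(I''\cup Y)]\ge\E[\val(I\cup Y)]-(k+1)\theta a$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a possible value $(\tilde I,\tilde Y)$ of $(I,Y)$ and a packing $K$, let
\[
  M(K;\tilde I,\tilde Y)=\{\,v:\lambda_v(K,\tilde Y)>\lambda_v(\tilde I,\tilde Y)+\theta\,\}.
\]
These are the sites at which $K$ is a bad substitute for $\tilde I$.
Each of them is touched by both $K$ and $\tilde Y$.

Let $Z_0$ be constant, and run $T=\lceil kt/\theta\rceil$ rounds.
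In round $m$, draw $(J^m,Y^m)$ afresh from $\mathcal{L}(J,Y\mid Z_{m-1})$, and put
\[
  I^m=I(J^m),\qquad M_m=M(I;I^m,Y^m),\qquad Z_m=(Z_{m-1},J^m,Y^m,M_m).
\]
Given $Z_{m-1}$, the new draw carries no information about $J$.
The set $M_m$ consists of at most $ka$ of the at most $kr$ sites touched by $Y^m$, so it has at most $(er/a)^{ka}$ possible values.
By the chain rule, $\MI(J;Z_m)\le m\,ka\log(er/a)$.

Let $l<m$.
The set $I^m$ is drawn from the values of $I$ that are consistent with round $l$, so $M(I^m;I^l,Y^l)=M_l$.
Therefore, for a fixed site $v$, the pairs $(I^m,Y^m)$ with $v\in M_m$ form a $\theta$-chain at $v$ when listed in decreasing order of $m$.
So $v$ belongs to at most $t$ of the sets $M_m$.
If $b_m$ denotes the number of items of $I$ that touch $M_m$, then $\sum_m b_m\le kta$.
Fix a round $m$ with $\E[b_m]\le\theta a$, and set $Z=Z_{m-1}$, $J'=J^m$, and $I'=I^m$.
This gives (1) and (2).

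Obtain $I''$ from $I'$ by deleting the items that touch $M(I';I,Y)$.
Given $Z$, the pairs $(J,Y)$ and $(J^m,Y^m)$ are independent and identically distributed.
Exchanging them shows that the expected number of deleted items is $\E[b_m]\le\theta a$, and that $\E[\val(I')]=\E[\val(I)]$.
Weights are at most $1$, so $\E[\val(I'')]\ge\E[\val(I)]-\theta a$.
At each of the at most $ka$ sites touched by $I''$,
\[
  \lambda_v(I'',Y)\le\lambda_v(I',Y)\le\lambda_v(I,Y)+\theta<\infty,
\]
and all other overlaps of $I''$ with $Y$ vanish.
Now (3) follows from \eqref{eq:overlap}.
\end{proof}

\subsection{Thinning the Ground Set}

In this subsection, constants hidden in $O(\cdot)$ depend only on $k$, $B$, and $\kappa$.

\begin{lemma}\label{lem:thin}
There is $D_0=D_0(k,B,\kappa)$ with the following property.
Consider a $(k,B,\kappa)$-regular instance with $W\ge1/(2B)$.
Let $D\ge D_0$ and $q\in[0,p]^E$ with $|q|\le DW$.
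Then there is $q'\le q$ with
\[
  |q'|\le D^{3/4}W,\qquad F(q')\ge F(q)-O\bigl((\log D)^{-1/(2\kappa+6)}\bigr)W.
\]
\end{lemma}

\begin{proof}
We may assume $q\ne0$. Put
\[
  L=\log(4D),\quad \theta=L^{-1/(\kappa+3)},\quad r=\lceil W/\sqrt\theta\rceil,\quad b=\lceil1/\theta\rceil,\quad a=\max\Bigl\{1,\Bigl\lfloor\frac{\theta^2r}{bL}\Bigr\rfloor\Bigr\}.
\]
Since $W\ge1/(2B)$, we have $r=O(W/\sqrt\theta)$.
The loss that we can afford is $O(\sqrt\theta\,W)$, which is the same as $O(\theta r)$.
Note also that $r/a\le4L/\theta^3$.

\paragraph{Step 1: A random list of the optimum.}
Let $X$ be an optimal packing for $A_q$ as in (R2), replaced by $\emptyset$ if it has more than $r$ items.
This happens only if $B\cdot\opt(A_q)>r$.
By Lemma~\ref{lem:concentration}, the expected loss is at most $B\,\E[\opt(A_q)^2]/r=O(\sqrt\theta\,W)$.
Pad $X$ with blanks $\bot$ to length $r$, and order it uniformly at random as $y_1,\dots,y_r$.
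Put $\xi_i=e(y_i)$, where $e(\bot)=\bot$.
The sequence $(\xi_i)$ is exchangeable.

\paragraph{Step 2: Conditioning on a few elements.}
Define a distribution $\rho$ by $\rho(\bot)=1/2$ and $\rho(e)=q_e/(2|q|)$.
Let $m\le r/2$, and let $z$ be a possible value of $\xi_{\le m}=(\xi_1,\dots,\xi_m)$.
Write $\pi_z$ for the law of $A_q$ conditioned on containing the elements of $z$.

Given $A_q$ and the earlier entries, each of the first $m$ entries equals a specified element with probability at most $2/r$.
That element must lie in $A_q$, and no element is repeated.
Since $r\ge W$, we have $2q_e/r\le4D\rho(e)$, and also $1\le4D\rho(\bot)$.
Consequently,
\[
  \P(\xi_{\le m}=z,\ A_q=U)\le\pi_z(U)\prod_{e\in z}\frac{2q_e}{r}\le(4D)^m\rho^{\otimes m}(z)\,\pi_z(U).
\]
By the chain rule,
\begin{equation}\label{eq:information}
  \KL\bigl(\mathcal{L}(\xi_{\le m})\,\|\,\rho^{\otimes m}\bigr)+\E_z\bigl[\KL\bigl(\mathcal{L}(A_q\mid z)\,\|\,\pi_z\bigr)\bigr]\le mL.
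\end{equation}
We claim that some $m\le\theta^2r/L$ satisfies
\begin{equation}\label{eq:pinning}
  \E_z\Bigl[\KL\bigl(\mathcal{L}(\xi_{m+1},\dots,\xi_{m+a}\mid z)\,\big\|\,\mathcal{L}(\xi_{m+1}\mid z)^{\otimes a}\bigr)\Bigr]\le2\theta La.
\end{equation}
If $a=1$, take $m=0$.
Otherwise $ba\le\theta^2r/L\le r/4$.
Let $g_i=\E[\KL(\mathcal{L}(\xi_{i+1}\mid\xi_{\le i})\,\|\,\rho)]$.
By exchangeability, $g_i$ is a constant minus the entropy of $\xi_{i+1}$ given $\xi_{\le i}$, so it is nondecreasing in $i$.
It is also nonnegative.
By \eqref{eq:information}, $\sum_{i<2ba}g_i\le2baL$, and hence $g_{ba}\le2L$.
So there is $m\in\{0,a,\dots,(b-1)a\}$ with $g_{m+a}-g_m\le2L/b\le2\theta L$.
The left-hand side of \eqref{eq:pinning} equals $\sum_{i<a}(g_{m+i}-g_m)$, which proves the claim.

Fix this $m$.
All the following constructions are carried out conditionally on $\xi_{\le m}=z$, and losses are averaged over $z$.
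Put
\[
  x_e=r\cdot\P(\xi_{m+1}=e\mid z),\qquad q^z_e=\min\{q_e,\sqrt D\,x_e\},\qquad H_z=\{\,e:\sqrt D\,x_e>q_e\,\}.
\]
We call the elements of $H_z$, and their items, \emph{heavy}; the others are \emph{light}.
Elements of $z$ have $x_e=0$, so they are not heavy.
For large $D_0$ we have $|q^z|\le\sqrt D\,r\le D^{3/4}W$.
We will take $q'=q^z$ for a suitable $z$.

\paragraph{Step 3: Replacing the light items.}
Cut $y_{m+1},\dots,y_r$ into consecutive blocks $J_1,\dots,J_N$ of length $a$ and a remainder of length less than $a$.
Let $I(J_u)$ be the set of light items in $J_u$.
In case (R3b), omit from it every item that shares a site with another item of $J_u$.
Let $X_0$ consist of the heavy items in the blocks and the sets $I(J_1),\dots,I(J_N)$.

We have dropped at most $m+a-1$ items outside the blocks.
In case (R3b), an item shares a site with at most $kB$ other items of $X$, so we omit $O(a-1)$ further items in expectation.
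Since $m+a-1=O(\theta r)$, we get $\E[\val(X_0)]\ge F(q)-O(\theta r)$.

For $u=1,\dots,N$, apply Lemma~\ref{lem:replace} to $J_u$ and $Y=X_{u-1}\setminus I(J_u)$.
It gives $Z_u$, $J_u'$, and $I_u''$, and we set $X_u=Y\cup I_u''$.
Here $|Y|\le2r$, and (R3) provides $t\le\kappa\theta^{-\kappa}$.
The total expected loss is at most $(k+1)\theta r$, so
\begin{equation}\label{eq:hybrid}
  \E[\val(X_N)]\ge F(q)-O(\theta r).
\end{equation}
Every item of $X_N$ is either an original item whose element lies in $A_q\cap H_z$, or a light item of some $J'_u$.
By the choice of $\theta$, for every $z$,
\begin{equation}\label{eq:advice}
  \MI(J_u;Z_u\mid z)=O(\theta^{-\kappa-1}a\log L)=O(\theta La).
\end{equation}

\paragraph{Step 4: Finding the new items in a random sample.}
For a block $J$, let $\zeta(J)$ be its sequence of elements with every heavy element replaced by $\bot$.
Let $\mu$ be the law, given $z$, of one entry of $\zeta(J_1)$.
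By Lemma~\ref{lem:replace}(2), for fixed $z$,
\[
  \E\bigl[\KL\bigl(\mathcal{L}(\zeta(J_u')\mid Z_u)\,\|\,\mu^{\otimes a}\bigr)\bigr]
  =\MI(\zeta(J_u);Z_u)+\KL\bigl(\mathcal{L}(\zeta(J_u))\,\|\,\mu^{\otimes a}\bigr).
\]
All blocks have the same law given $z$, and $\zeta$ acts on each entry separately.
So \eqref{eq:pinning}, \eqref{eq:advice}, and data processing bound the average of this quantity over $z$ by $O(\theta La)$.

Reveal $A_q$ and $y_1,\dots,y_r$ first.
Then, for each $u$ in turn, reveal $Z_u$, the entries of $\zeta(J'_u)$ one by one, and the rest of $J'_u$.
Let $\nu$ be the law of an entry given everything revealed before it.
By Lemma~\ref{lem:replace}(2), it depends only on $z$, $Z_u$, and the earlier entries of that block.
By the chain rule, the sum of $\E[\KL(\nu\|\mu)]$ over all $Na$ entries is $O(\theta Lr)$.

When an entry is revealed, attach a list to it, using the coupling of Lemma~\ref{lem:list} with $\Lambda=D^{1/4}$ and fresh randomness.
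Given $z$, each list has the same law whatever happened before its entry was revealed.
Hence, given $z$, the lists are independent of each other and of $A_q$.
Let $R$ be the set of elements that occur in them.
The lists have Poisson lengths, so $R$ contains its elements independently.
It contains no heavy element, and it contains a light element $e$ with probability at most $r\Lambda^2\mu(e)=\sqrt D\,x_e=q^z_e$.

The expected number of entries missing from their lists is at most
\[
  \frac{O(\theta Lr)+r}{\log\Lambda}+re^{-\Lambda}=O(\theta r).
\]
Deleting the corresponding items from $X_N$ and using \eqref{eq:hybrid}, we obtain
\begin{equation}\label{eq:conditioned}
  \E\bigl[\opt\bigl((A_q\cap H_z)\cup R\bigr)\bigr]\ge F(q)-O(\theta r).
\end{equation}

\paragraph{Step 5: Removing the conditioning.}
Fix $z$.
Let $U'=(A_q\cap H_z)\cup R$, and let $U=(A'\cap H_z)\cup R$, where $A'\sim\pi_z$ is independent of $R$.
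No element of $z$ is heavy, so $U$ contains each $e$ independently with probability at most $q^z_e$.
Thus $\E[\opt(U)]\le F(q^z)\le W$.
By data processing, the relative entropy of $U'$ with respect to $U$ is at most $\KL(\mathcal{L}(A_q\mid z)\,\|\,\pi_z)$.
By \eqref{eq:information}, its average over $z$ is at most $mL\le\theta^2r$.
Lemma~\ref{lem:concentration} therefore bounds the left-hand side of \eqref{eq:conditioned} by
\[
  \E_z[F(q^z)]+\theta W+\theta r.
\]
So some $z$ satisfies $F(q^z)\ge F(q)-O(\theta r)$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Start with $q_e=p$ for all $e$.
By (R1), $W\ge\P(A\ne\emptyset)/B\ge\min\{|q|,1\}/(2B)$.
If $|q|\le1$, then $|q|\le2BW$ and we are done.
Otherwise $W\ge1/(2B)$.
Put $D=|q|/W$.
While $D>C$, apply Lemma~\ref{lem:thin} and replace $D$ by $D^{3/4}$.
Read backwards, the values of $\log D$ grow geometrically from a value above $\log C$.
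The total loss is therefore $O((\log C)^{-1/(2\kappa+6)})W$, which is at most $\epsilon W$ for large $C$.
\end{proof}

\subsection{Bounded Integer Case}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(i)]
Let $t\ge2$ bound the length of the ladders in $\Gamma$.
A ladder in a constraint part is a ladder in the term itself.
The $P_i$ of a ladder are distinct members of the domain, so a slot has no ladder longer than $2$.
Thus $t$ bounds the ladders at every site.

Delete the items of weight $0$ and the elements without items, add private slots, and divide all values by $B=kh$.
Then (R1) holds.
In an inclusion-minimal optimal packing, every summand of \eqref{eq:marginals} is at least $1/B$, which gives (R2).
In a chain at $v$, the indices with a common value of $\varphi_v((I_i)_v)$ form a ladder with $P_i=(I_i)_v$ and $S_i=(Y_i)_v$.
So chains have length at most $(h+1)t$, and (R3a) holds.

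Take $q$ and $C$ from Lemma~\ref{lem:main}, and put each $e$ in $Q$ independently with probability $q_e/p$.
The expectation of $\opt(Q\cap A)-\epsilon p|Q|/C$ is at least $(1-2\epsilon)W$.
Fix an outcome of $Q$ for which this holds over $A$ alone.
It has factor $1-2\epsilon$.
Since $\E[\opt(Q\cap A)]\le W\le n$, it also satisfies $|Q|\le2CW/p\le2Cn/p$.
\end{proof}

\subsection{Weighted Case}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Delete the items of weight $0$, add private slots, and increase $k$ by one.
Assume that $\epsilon$ is small in terms of $k$ and $s$.
It suffices to reach the factor $1-O(ks^2\epsilon)$.

\paragraph{Separating the scales.}
Let $b=\lceil1/\epsilon\rceil$.
An item has \emph{class} $j\in\mathbb{Z}$ if its weight lies in $(b^{-j-1},b^{-j}]$.
By \eqref{eq:weights}, there is a residue modulo $b$ whose classes carry expected weight at most $s\epsilon W$ in an optimal packing.
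Delete these classes.
The remaining ones form \emph{levels} of $b-1$ consecutive classes.
Let $\omega_\ell$ be the upper end of the weight range of level $\ell$, and let $W_\ell$ be the expected optimum using only its items.
By subadditivity, $W^*=\sum_\ell W_\ell\ge(1-s\epsilon)W$.

Packings $X^\ell$, one from each level, can be merged by deleting every item that shares a site with an item of a heavier level.
An item $y$ shares sites with at most $ks$ items of the $i$-th level below its own, and each has weight at most $b^{-i}w(y)$.
After the deletions, each site is used by one level only.
So the result is a packing, and by \eqref{eq:weights} its value is at least $(1-2ks^2\epsilon)\sum_\ell\val(X^\ell)$.

\paragraph{Each level is regular.}
Restrict the instance to the items of level $\ell$ and their elements, and divide the values by $\omega_\ell$.
Then (R1) and (R2) hold with $B=sb^b$, by \eqref{eq:weights}.
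Consider a $\theta$-chain at $v$ as in (R3b), and put $P_i=(I_i)_v$ and $S_i=(Y_i)_v$.
Only the last $P_i$ can be zero.
Also $\varphi_v(P_i)\le1$ and $\varphi_v(P_i+S_i)\le s$.
The indices for which $\varphi_v(P_i)$ lies in a given interval of length $\theta/2$ form a $\theta/(2s)$-ladder.
So the chain has length at most $1+\lceil2/\theta\rceil\kappa(2s/\theta)^\kappa$, and (R3b) holds with a larger $\kappa$.

Lemma~\ref{lem:main} gives a constant $C$ and vectors $q^\ell$ with $\omega_\ell|q^\ell|\le CW_\ell$ that preserve $(1-\epsilon)W_\ell$.
Put $e$ in $Q^\ell$ with probability $q^\ell_e/p$, independently for all pairs $(e,\ell)$.
Let $X^*$ be the merge of optimal level-$\ell$ packings for the sets $Q^\ell\cap A$.
Then $\E[\val(X^*)]\ge(1-O(ks^2\epsilon))W^*$.

\paragraph{Covering the queries by few packings.}
Let $x_y=\P(y\in X^*)$, and let $x^\ell_e$ be the sum of $x_y$ over the level-$\ell$ items of $e$.
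Discard the pairs $(e,\ell)$ with $x^\ell_e<\epsilon q^\ell_e/C$.
Their items have expected weight at most $\sum_\ell\epsilon\omega_\ell|q^\ell|/C\le\epsilon W^*$ in $X^*$.

For every other pair with $e\in Q^\ell$, independently choose a \emph{representative}: a level-$\ell$ item $y$ of $e$, with probability $x_y/x^\ell_e$.
An item $y$ becomes a representative with probability at most $Cx_y/(\epsilon p)$.
Hence each site is touched by at most $Cs/(\epsilon p)$ representatives in expectation.

Let $d=\lceil C^2ks/(\epsilon^2p)\rceil$, and discard each pair whose representative shares a site with $d$ or more other representatives.
Given $e\in Q^\ell\cap A$ and the representative of $(e,\ell)$, this has probability at most $\epsilon/C$, by independence and Markov's inequality.
The expected weight lost from $X^*$ is again at most $\sum_\ell\epsilon\omega_\ell|q^\ell|/C\le\epsilon W^*$.

Let $Q$ be the set of elements of the remaining representatives.
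It is independent of $A$, and $\E[\opt(Q\cap A)]\ge\E[\val(X^*)]-2\epsilon W^*$.
Greedy coloring splits these representatives into $d$ sets, in each of which no two items share a site.
Each such set is a packing.
Fixing the best outcome of $Q$ completes the proof.
\end{proof}

\section{Proof of the Lower Bounds}

\subsection{From Ladders to Equality}

For pairs $(P_i,S_i)$, write $\psi(i,j)=\varphi(P_i+S_j)+\varphi(P_j+S_i)$.
A hard ladder makes $\psi(i,j)$ finite exactly when $i=j$.
In general we obtain either this or a reward for equality.

\begin{lemma}\label{lem:gadget}
Let $0<\gamma\le\delta/2$, and suppose that $\Gamma$ has arbitrarily long $\delta$-ladders.
For every $N$, there are $\varphi\in\Gamma$ and $N$ pairs $(P_i,S_i)$ that either form a hard ladder or satisfy the following.
All $\psi(i,j)$ are finite and, in suitable units, there is $m\in[\delta/2,2]$ with
\[
  2m\le\psi(i,i)\le2m+3\gamma,\qquad \psi(i,j)\le2m+3\gamma-\delta\quad(i\ne j).
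\]
\end{lemma}
\begin{proof}
Take a very long $\delta$-ladder.
If all its values $\varphi(P_i+S_i)$ are zero, it is hard.
Otherwise choose units so that the largest of them is $1$.
Every finite $\varphi(P_j+S_i)$ is then at most $\varphi(P_j)+\varphi(S_i)\le2$.

Round finite values down to multiples of $\gamma$.
By Ramsey's theorem, there is a subsequence of length $2N$ on which the rounded value of $\varphi(P_j+S_i)$ is a constant $\alpha$ for $j=i$, a constant $\beta$ for $j<i$, and a constant $\beta'$ for $j>i$.
If $\beta=-\infty$ or $\beta'=-\infty$, the subsequence or its reversal is a hard ladder.

Otherwise, \eqref{eq:ladder} gives $0\le\beta<\alpha+\gamma-\delta$.
Let $m=\max\{\alpha,\beta'\}$, which lies in $[\delta/2,2]$.
If $\alpha\ge\beta'$, keep the first $N$ pairs, and if not, use the pairs $(P_{2i},S_{2i-1})$.
In both cases the three constants become $m$, $\beta$, and $\beta'$.
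The bounds follow, since $\beta+\beta'+2\gamma\le2m+3\gamma-\delta$.
\end{proof}

Given these pairs and a graph $G$ with $n$ vertices, we build a plain instance.
Its elements are $(u,i)$ for a vertex $u$ and a \emph{label} $i\in\{1,\dots,N\}$, where $N=\lceil np^{-n}\rceil$.
Each vertex has a slot, which all its elements touch.
Each ordered pair $(u,v)$ of adjacent vertices is a site, at which $(u,i)$ has column $P_i$ and $(v,j)$ has column $S_j$.
In the \emph{hard case}, these sites carry the constraint part of $\varphi$, and the slots have value $1$.
In the \emph{soft case}, they carry $\varphi$, and the slots have value $0$.
If $G$ has maximum degree $d$, the instance has width $2d+1$.

A packing is a partial labeling of $G$.
In the hard case, adjacent labeled vertices must have equal labels, and the value is the number of labeled vertices.
In the soft case, an edge with labels $i$ and $j$ earns $\psi(i,j)$.
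We use two facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item With probability at least $1-e^{-n}$, some label is active at all vertices.
\item Suppose that the active set of one label has a certain property with probability $\tau$.
Then a strategy with at most $M$ queries asks about an element of such a label with probability at most $M\tau$.
\end{enumerate}
For (F2), note that when a label is queried for the first time, the states of its elements are independent of everything seen so far.

\subsection{Choice of the Graph}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
We may assume $\delta\le1$.
There are $c_0>0$ and arbitrarily large $3$-regular graphs $G$ in which every set $U$ of at most $n/2$ vertices has at least $c_0|U|$ outgoing edges~\cite{hlw}.
Take such a graph, put $\eta=c_0(1-p)/4$, and use Lemma~\ref{lem:gadget} with $\gamma=\delta\eta/9$.
The instance has width $7$.

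An edge \emph{agrees} if both ends have the same label.
Suppose that at most $\eta n$ edges fail to agree.
Partition the vertices by label, with each unlabeled vertex in a class of its own.
By expansion, the classes of size at most $n/2$ contain at most $2\eta n/c_0=(1-p)n/2$ vertices in total.
So one label is used on at least $(1+p)n/2$ vertices.

By Hoeffding's inequality, a label has that many active elements with probability at most $\exp(-(1-p)^2n/2)$.
Put $c=(1-p)^2/4$, and consider a strategy with at most $e^{cn}$ queries.
By (F2), with probability $1-o(1)$, every packing in $Q\cap A$ has more than $\eta n$ edges that fail to agree.

In the hard case, each such edge has an unlabeled end.
The strategy then obtains at most $(1-\eta/3+o(1))n$ in expectation, whereas $\E[\opt(A)]\ge(1-e^{-n})n$ by (F1).

In the soft case, each such edge earns at most $2m+3\gamma-\delta$.
If an end is unlabeled, this follows from monotonicity by completing the edge with two different labels.
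The expected value of the strategy is therefore at most
\[
  \tfrac32n(2m+3\gamma)-\delta\eta n+o(n)=3mn-\tfrac12\delta\eta n+o(n),
\]
whereas $\E[\opt(A)]\ge(1-e^{-n})3mn$.
Since $\delta/2\le m\le2$, in both cases the factor is below $1-\delta\eta/13$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(ii)]
When the finite values lie in $\{0,\dots,h\}$, every ladder is a $1/(2h)$-ladder.
Apply Theorem~\ref{thm:lower}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $\Delta=\lfloor(k+3)/4\rfloor\ge3$.
There are $\beta>0$ and arbitrarily large $\Delta$-regular graphs $H$, on $n_0$ vertices, in which every set of $u\le\beta n_0$ vertices spans at most $2u$ edges.
Indeed, in the random pairing model, the expected number of violating $u$-sets is at most
\[
  \binom{n_0}{u}2^{\Delta u}\Bigl(\frac{2u}{n_0}\Bigr)^{2u}\le\Bigl(\frac{2^{\Delta+2}eu}{n_0}\Bigr)^u .
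\]
These bounds sum to $o(1)$ for small $\beta$, and the pairing is simple with probability bounded away from zero.

Use the hard case with $G$ the line graph of $H$.
Then $n=\Delta n_0/2$, and the width is $4\Delta-3\le k$.
A packing is a set of labeled edges of $H$ in which each connected component has a single label.
If it has more than $2n_0$ edges, then some component has more than $\beta n_0$ vertices.
That component contains a tree with $g=\lfloor\beta n_0\rfloor$ edges.

The graph $H$ has at most $n_0(e\Delta)^g$ such trees, and $e\Delta p\le1/2$.
So a given label is active on one of them with probability at most $n_02^{-g}$.
By (F2), for small $c>0$, a strategy with at most $e^{cn}$ queries obtains at most $2n_0+o(n)\le(16/k+o(1))n$ in expectation.
Together with (F1), this proves the claim.
\end{proof}

\section{Examples}\label{sec:examples}

The hypothesis of Theorem~\ref{thm:weighted} concerns one site at a time and is unaffected by scaling.
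So the positive examples of bounded rank can be combined freely, with arbitrary weights, as long as the width stays bounded.

\subsection{Slots and Concave Rewards}

Slots express weighted $k$-set packing.
With several items per element they express more.
A capacity $b$ becomes $b$ slots, and an item specifies which of them it occupies.
This covers cardinality constraints, partition and transversal matroids, and packing programs whose columns are nonnegative integer vectors of bounded sum.
For a weighted coverage objective with sets of bounded size, each point is a slot, and an item specifies the points for which it takes credit.

Next, let $\varphi(x)=g(c\cdot x)$ on the domain $\|x\|_1\le s$, where $c\ge0$ and $g$ is concave and nondecreasing with $g(0)=0$.
Budget-additive rewards are a special case.
Consider a $\delta$-ladder whose $P_i$ are unit vectors, and let $w=\max_l\varphi(P_l+S_l)$.
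Every $P_j+S_i$ lies in the domain.
By concavity, \eqref{eq:ladder} implies $\varphi(P_i)-\varphi(P_j)>\delta w$ for $j<i$.
So the length is at most $1+1/\delta$.

\subsection{Matroids}

A matroid of rank $s$ gives a term that is zero on the indicator vectors of its independent sets and $-\infty$ elsewhere.
In a ladder whose $P_i$ are single elements, $S_i$ spans $P_1,\dots,P_{i-1}$ but not $P_i$.
Hence the $P_i$ are independent, and the length is at most $s$.
A weighted rank function in the objective reduces to such a constraint: an item specifies the matroids in which its element is counted, and it collects the corresponding weight in a slot of its own.

\begin{corollary}
Suppose that the constraints are matroids of rank at most $s$, and that the objective is a sum of weighted rank functions of matroids of rank at most $s$.
The matroids need not be representable.
If each element occurs in at most $k$ of them, then querying a fixed union of $O_{k,s,\epsilon}(1/p)$ feasible sets gives the factor $1-\epsilon$.
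This remains true after adding $k$ transversal matroid constraints of arbitrary rank.
\end{corollary}

In matroid parity, a column consists of several elements of the same matroid, and representability now matters.
For a representable matroid of rank $s$, let $\sigma(P)$ be the exterior product of the vectors in $P$.
In a ladder, $\sigma(P_j)\wedge\sigma(S_i)$ is zero for $j<i$ and nonzero for $j=i$.
So the $\sigma(P_i)$ are linearly independent, and the length is at most $2^s$.
This is the argument of Lov\'asz and Frankl~\cite{lovasz,frankl}.

In contrast, take pairwise disjoint two-element sets $P_1,\dots,P_t,S_1,\dots,S_t$.
Any two of the sets $P_j\cup S_i$ with $j<i$ share at most two elements.
They are therefore the circuit-hyperplanes of a sparse paving matroid of rank $4$, which has a hard ladder of length $t$.

\begin{corollary}
Consider matroid $k$-parity over a direct sum of matroids of rank at most $4$.
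If every summand is representable, a fixed union of $O_{k,\epsilon}(1/p)$ feasible sets gives the factor $1-\epsilon$.
For arbitrary summands and fixed $p\le1/(2k)$, subexponentially many queries cannot guarantee more than $O(1/k)$.
\end{corollary}

\subsection{Knapsack Rows and General Rewards}

In a knapsack row of capacity $1$, let $P_i$ be an object of size $1/2-i/(7t)$ and $S_i$ an object of size $1/2+i/(7t)$, for $i\le t$.
This is a hard ladder in a term of rank $2$.
By Theorem~\ref{thm:lower}(ii), for small $p$, packing programs with $k$ nonzero coefficients per column admit only the factor $O(1/k)$ with subexponentially many queries.
With coefficients in $\{0,1\}$, they admit $1-\epsilon$.

The objective alone can also be the obstacle.
Use unit vectors $P_1,\dots,P_t,S_1,\dots,S_t$ in distinct coordinates.
Put $\tilde\varphi(x)=\min\{2\|x\|_1,4\}$, except that $\tilde\varphi(P_j+S_i)=3$ for $j<i$.
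The marginal values are $2$ for the first unit, at least $1$ for the second, at most $1$ for the third, and $0$ afterwards.
So $\tilde\varphi$ has diminishing returns, and its restriction to $\|x\|_1\le2$ has a ladder of length $t$.
The resulting instances need exponentially many queries, although their feasible domain is a partition matroid.

\subsection{Comparison with Uniform Exchange Maps}

The knapsack instances above are exchange systems, so uniform exchange maps of constant uniformity do not suffice for the factor $1-\epsilon$.
They are not necessary either.
Let $\varphi(x_0,x_1)$ be zero if $x_0x_1=0$ and $-\infty$ otherwise.
This term is a switch on whose position any number of elements must agree.
Its rank is infinite, but $\varphi(P+S)$ depends on $P$ only through its support, so its ladders have length at most $3$.
Theorem~\ref{thm:dichotomy}(i) thus covers every problem of bounded width built from switches and slots of value $0$ or $1$.

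Now let $X$ and $Y$ be sets of $n$ elements that need opposite positions of one switch.
An $(\alpha,\beta)$-uniform exchange map inserts each element of $Y$ with probability at least $\alpha$, using only active ones, and removes each element of $X$ with probability at most $\beta$.
Any insertion removes all of $X$, which forces $\alpha\le p\beta+n^{-1/2}$.
For constant $\alpha$, the uniformity $\alpha/\beta$ is therefore at most $p+o(1)$.

\medskip\noindent
\emph{Remark.}
Our results leave two cases open.
The first consists of real-valued languages whose $\delta$-ladders are bounded for every $\delta>0$ but which fall outside Theorem~\ref{thm:weighted}.
The second consists of terms with long ladders whose columns are restricted so that our lower-bound construction is unavailable.
In particular, we have not determined whether the intersection of three arbitrary matroids of unbounded rank admits the factor $1-\epsilon$.

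\begin{thebibliography}{99}\small

\bibitem{abgr} A.~Azarmehr, S.~Behnezhad, A.~Ghafari, and R.~Rubinfeld. Stochastic matching via in-n-out local computation algorithms. In \emph{STOC}, 2025.

\bibitem{behnezhad} S.~Behnezhad. Stochastic matching with polynomial degree. arXiv:2611.03367, 2026.

\bibitem{bd} S.~Behnezhad and M.~Derakhshan. Stochastic weighted matching: $(1-\epsilon)$ approximation. In \emph{FOCS}, 2020.

\bibitem{bdh} S.~Behnezhad, M.~Derakhshan, and M.~Hajiaghayi. Stochastic matching with few queries: $(1-\epsilon)$ approximation. In \emph{STOC}, 2020.

\bibitem{bfhr} S.~Behnezhad, A.~Farhadi, M.~Hajiaghayi, and N.~Reyhani. Stochastic matching with few queries: New algorithms and tools. In \emph{SODA}, 2019.

\bibitem{blum} A.~Blum, J.~P. Dickerson, N.~Haghtalab, A.~D. Procaccia, T.~Sandholm, and A.~Sharma. Ignorance is almost bliss: Near-optimal stochastic matching with few queries. In \emph{EC}, 2015.

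\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{cover} J.~van den Brand et al. An optimal algorithm for stochastic vertex cover. In \emph{STOC}, 2026.

\bibitem{dgy} M.~Derakhshan, A.~Ghasemi, and T.~Yu. Settling the query complexity of weighted stochastic matching. arXiv:2612.26918, 2026.

\bibitem{dkp} S.~Dughmi, Y.~H. Kalayci, and N.~Patel. On sparsification of stochastic packing problems. In \emph{ICALP}, 2023.

\bibitem{fpst} G.~Fabia\'nski, M.~Pilipczuk, S.~Siebertz, and S.~Toru\'nczyk. Progressive algorithms for domination and independence. In \emph{STACS}, 2019.

\bibitem{frankl} P.~Frankl. An extremal problem for two families of sets. \emph{European Journal of Combinatorics}, 3, 1982.

\bibitem{gp} M.~Gupta and R.~Peng. Fully dynamic $(1+\epsilon)$-approximate matchings. In \emph{FOCS}, 2013.

\bibitem{hjmr} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan. The communication complexity of correlation. \emph{IEEE Transactions on Information Theory}, 56, 2010.

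\bibitem{hpt} P.~Haxell, O.~Pikhurko, and A.~Thomason. Maximum acyclic and fragmented sets in regular graphs. \emph{Journal of Graph Theory}, 57, 2008.

\bibitem{hlw} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. \emph{Bulletin of the AMS}, 43, 2006.

\bibitem{hkkt} C.-C. Huang, N.~Kakimura, Y.~Kobayashi, and T.~Terao. Polynomial kernels with reachability for weighted $d$-matroid intersection. arXiv:2603.17345, 2026.

\bibitem{lovasz} L.~Lov\'asz. Flats in matroids and geometric graphs. In \emph{Combinatorial Surveys}. Academic Press, 1977.

\bibitem{my} T.~Maehara and Y.~Yamaguchi. Stochastic monotone submodular maximization with queries. arXiv:1907.04083, 2019.

\bibitem{my-pip} T.~Maehara and Y.~Yamaguchi. Stochastic packing integer programs with few queries. \emph{Mathematical Programming}, 182, 2020.

\bibitem{montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19, 2008.

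\bibitem{mnsz} E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik. A Bayesian proof of the spread lemma. \emph{Random Structures \& Algorithms}, 2025.

\bibitem{ps} A.~Pillay and G.~Srour. Closed sets and chain conditions in stable theories. \emph{Journal of Symbolic Logic}, 49, 1984.

\bibitem{rt} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\end{thebibliography}

\end{document}
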